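# A SHORT PROOF OF THE DISCRETE APPROXIMATION THEOREM FOR *P*-VALUES

Claude

*Autonomous unpublished manuscript*

A *P*-value for a continuous response can be formed by ordering sample points according to their density. The approximation theorem of Evans and Jang justifies this *P*-value as a limit of discrete ones. This paper obtains the limit, under weaker hypotheses, from one application of bounded convergence. The argument also shows that the published statement can fail on a null set of observed values, and identifies exactly when it does.

**1. Introduction.** A response modeled as continuous is recorded with finite accuracy, and so a *P*-value for the model should be close to the *P*-value for what is recorded. Evans and Jang [3] build their theory of invariant *P*-values on this requirement. Invariance follows at once from their definition. The substantial result is Theorem 1 of [3], the approximation theorem that justifies the definition.

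Let $P$ have density $f$ with respect to volume on $\mathcal{X}\subset R^k$, and let $x_0\in\mathcal{X}$ be observed. At the $n$th level of accuracy, $R^k$ is partitioned into cells of equal volume, and we learn only the cell $B_n(x)$ that contains the response $x$. The discrete *P*-value is the sum over cells

$$(1)\qquad p_n(x_0)=\sum_{B\,:\,P(B)\le P(B_n(x_0))}P(B),$$

and its continuous counterpart is

$$(2)\qquad p(x_0)=P(f(x)\le f(x_0)).$$

The theorem asserts that (1) converges to (2), under conditions recalled in Section 3. Its proof is deferred to the report [2] and, according to [3], uses the theory of contented sets and functions in [5], that is, approximation by finite unions of rectangles and by step functions. We have not had access to [2] and rely on this description.

The proof given here needs no such approximations. We fix $x$, determine whether its cell is counted in (1) for large $n$, and integrate. This also reveals that the theorem needs a correction: it can fail when $f$ has a plateau at height $f(x_0)$ but is not constant near $x_0$. So the statement cannot be proved exactly as printed. We prove its conclusion in every case where it is true, and these cases include almost every $x_0$.

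The closest related results known to us concern checking for prior-data conflict; see [4] and [1]. For the multinomial model, Theorem 1 of [1] obtains a limit of the form (2) when the prior density is bounded, is continuous almost everywhere and at the true value, and has null level sets. Without the last condition, Corollary 2 of [1] confines the limit points between the probabilities defined by strict and weak inequality. When the level set is null, our argument is the standard one showing that almost sure convergence implies convergence in distribution. What we add is an exact treatment of ties within the same step.

In Section 2, we prove the limit theorem. In Section 3, we apply it under the conditions of [3] and give counterexamples to the uncorrected statement. Section 4 contains conclusions.

**2. A general limit.** Put $f=0$ outside $\mathcal{X}$. Continuity now refers to this function on $R^k$, and $f$ is *locally constant* at $x$ if it is constant on a ball about $x$. We write $I(\cdot)$ for an indicator.

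If the cells have volume $v_n>0$, then there are countably many of them, and

$$f_n(x)=P(B_n(x))/v_n$$

is the average of $f$ over $B_n(x)$. The union of the cells counted in (1) is $\{f_n\le f_n(x_0)\}$, so $p_n(x_0)=P(f_n\le f_n(x_0))$. We have the following result.

THEOREM 1. *Put $c=f(x_0)$ and suppose that:*

(i) *for each $n$, the cells are Borel sets of common volume $v_n\in(0,\infty)$, and $\operatorname{diam}B_n(x)\to0$ for every $x$;*

(ii) *$f$ is continuous at $x_0$ and at $P$-almost every $x$;*

(iii) *$f$ is locally constant at $P$-almost every point of $\{f=c\}$.*

*Then, as $n\to\infty$,*

$$(3)\qquad p_n(x_0)=p(x_0)-P(f=c)\,I(f_n(x_0)<c)+o(1).$$

*In particular,* (1) *converges to* (2) *if and only if*

$$(4)\qquad P(f=c)=0\quad\text{or}\quad f_n(x_0)\ge c\ \text{ for all large }n.$$

PROOF. At any continuity point $x$ of $f$,

$$|f_n(x)-f(x)|\le\sup_{y\in B_n(x)}|f(y)-f(x)|\to0.$$

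In particular, $c_n=f_n(x_0)\to c$. Fix $x$ outside the null sets in (ii) and (iii). If $f(x)\ne c$, then $f_n(x)-c_n$ eventually has the sign of its limit $f(x)-c$. If $f(x)=c$, then $B_n(x)$ eventually lies in a ball on which $f=c$, and then $f_n(x)=c$. In both cases,

$$I(f_n(x)\le c_n)-I(f(x)\le c)+I(f(x)=c)\,I(c_n<c)$$

equals $0$ for all large $n$. By bounded convergence, its integral with respect to $P$ tends to $0$, which is (3). The term subtracted in (3) tends to $0$ exactly when (4) holds. $\square$

Note that neither $\mathcal{X}$ nor $f$ has to be bounded, the cells can have any shape and the partitions need not be nested. For example, Theorem 1 gives convergence at every $x_0$ for a normal density on $R^1$ with cells $((i-1)/n,i/n]$, since the level sets are finite. Neither this density nor these partitions satisfy the conditions of Theorem 1 of [3].

**3. Contented sample spaces.** A bounded set $A$ is *contented* if, for every $\varepsilon>0$, there are finite unions of rectangles $A_1\subset A\subset A_2$ whose volumes differ by less than $\varepsilon$. We use only the fact that $\partial A$ then has volume $0$. This holds because $\partial A\subset\overline{A_2}\setminus\operatorname{int}A_1$, a set of volume less than $\varepsilon$.

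The hypotheses of Theorem 1 of [3] are as follows:

(a) $\mathcal{X}$ is contented and has positive volume;

(b) the cells of each partition are rectangles of common finite volume, each partition refines its predecessor, the diameters tend to $0$ uniformly and $B_n(x)$ shrinks nicely to $x$;

(c) the restriction of $f$ to $\mathcal{X}$ is continuous, and $\{x\in\mathcal{X}:f(x)\in A\}$ is contented for every interval $A$;

(d) the points of $\mathcal{X}$ at which $f$ equals $f(x_0)$ and is locally constant form a contented set $LC(x_0)$, and the rest of this level set has volume $0$.

Shrinking nicely means that $B_n(x)$ lies in, and fills at least a fixed positive fraction of, a ball about $x$ whose radius tends to $0$; see [6]. We need only the consequence $v_n>0$. Section 2 of [3] also takes $\mathcal{X}$ to be open, so that every $x_0\in\mathcal{X}$ is an interior point. The corrected form of the theorem is then the following, for which (d) is not needed.

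COROLLARY 2. *Suppose that* (a)–(c) *hold and $x_0$ is interior to $\mathcal{X}$. Then* (3) *holds, and* (1) *converges to* (2) *if and only if* (4) *holds. In particular, convergence holds if $P(f=f(x_0))=0$ or $x_0\in LC(x_0)$. It holds for all $x_0\in\mathcal{X}$ outside a set of volume $0$ that does not depend on the partitions.*

PROOF. Condition (b) gives (i). Since $f$ is continuous on the interior of $\mathcal{X}$ and $\partial\mathcal{X}$ is null, we have (ii). Each level set $L_t=\{x\in\mathcal{X}:f(x)=t\}$ is contented by (c), so almost all of its points are interior to it, which gives (iii). Hence Theorem 1 applies.

If $x_0\in LC(x_0)$, then $f_n(x_0)=f(x_0)$ for large $n$ and (4) holds. So convergence can fail only on $\partial\mathcal{X}$ or on a set $\partial L_t$ with $P(L_t)>0$. There are countably many such sets and each is null. $\square$

The following examples show that (4) is not implied by (a)–(d).

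EXAMPLE 1 (A different limit). Let $\mathcal{X}=(-1,3)$, $x_0=0$ and

$$f(x)=\begin{cases}\frac25(1-|x|), & -1<x\le1,\\[2pt] \frac25\min(x-1,1), & 1<x<3.\end{cases}$$

This density is continuous and piecewise linear on $\mathcal{X}$, so the preimage of an interval is a finite union of bounded intervals. The level set of $x_0$ is $\{0\}\cup[2,3)$ and $LC(x_0)=(2,3)$. Thus (a), (c) and (d) hold. As $x_0$ maximizes $f$, we have $p(x_0)=1$.

Now take any partitions satisfying (b). Since $f<2/5$ on $(-1,1)\setminus\{0\}$, we have $f_n(x_0)<2/5$ for large $n$, and (3) gives $p_n(x_0)\to3/5$. For the dyadic cells $((i-1)2^{-n},i2^{-n}]$, the failure can also be seen directly. Every cell in $(2,3]$ is more probable than $B_n(x_0)$ and is omitted from (1), so $p_n(x_0)\le3/5$ for all $n$.

EXAMPLE 2 (No limit). Let $\mathcal{X}=(0,1)\cup(1,2)$, with $f(x)=6x/5$ on $(0,1)$ and $f(x)=2/5$ on $(1,2)$. Take $x_0=1/3$ and the dyadic cells. Again (a)–(d) hold, with $c=2/5$, $P(f<c)=1/15$ and $P(f=c)=2/5$.

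Here $f_n(x_0)$ is the value of $f$ at the midpoint of $B_n(x_0)$. The fractional part of $2^n/3$ is $2/3$ for odd $n$ and $1/3$ for even $n$, so this midpoint is below $x_0$ exactly when $n$ is odd. By (3), $p_n(x_0)$ tends to $1/15$ along odd $n$ and to $7/15$ along even $n$.

Corollary 2 settles the problem for open $\mathcal{X}$. If (a) is read without openness, then $x_0$ may lie on $\partial\mathcal{X}$. Its cell can then protrude from $\mathcal{X}$, and $f_n(x_0)$ need not tend to $f(x_0)$. For completeness, we note that the same two cases handle these points as well.

THEOREM 3. *Suppose that* (a)–(c) *hold and put $F(t)=P(f\le t)$. Then*

$$\sup_{x_0\in\mathcal{X}}|p_n(x_0)-F(f_n(x_0))|\to0.$$

*Thus, at any $x_0\in\mathcal{X}$,* (1) *converges to* (2) *if and only if $F(f_n(x_0))\to F(f(x_0))$.*

PROOF. If the supremum does not tend to $0$, there are $\varepsilon>0$ and numbers $t_n\ge0$ such that, along a subsequence, $|P(f_n\le t_n)-P(f\le t_n)|>\varepsilon$ and $t_n\to t\in[0,\infty]$. As shown above, for $P$-almost every $x$ we have $f_n(x)\to f(x)$, and either $f(x)\ne t$ or $x$ is interior to $L_t$. In the first case, $f_n(x)-t_n$ and $f(x)-t_n$ have the same nonzero limit, possibly $-\infty$. In the second, $f_n(x)=f(x)$ eventually. So $I(f_n(x)\le t_n)-I(f(x)\le t_n)$ is eventually $0$ along the subsequence, and bounded convergence gives a contradiction. $\square$

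**4. Conclusions.** The approximation of (1) by (2) rests on two facts about averages over small cells: they converge where the density is continuous, and they are eventually exact where it is locally constant. Bounded convergence then gives (3), with no need to approximate sets by rectangles.

The formula also locates the exception to the published theorem. A plateau at height $f(x_0)$ is always counted in (2), but it is left out of (1) whenever the observed cell has average density below that height. Under the conditions of [3], the observations at which this prevents convergence have probability $0$, so the justification given there for the density-based *P*-value stands.
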